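# Group Delay Governs Universal Approximation with State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A state space model summarizes its input history by finitely many exponential traces and passes them to a nonlinear readout. Maruyama (2026) showed that such models approximate every fading-memory operator, using eigenvalues $0,\delta,\dots,L\delta$ whose spacing is chosen according to the tolerance. How well does an arbitrary, prescribed spectrum perform? For every finite spectrum in $[0,1)$ and every profile of fading memory, we give an explicit bound on the uniform error with polynomial readouts. On convex input sets the bound is sharp up to an absolute constant, even if discontinuous readouts are allowed. It shows that the usable memory of the model is the group delay $\tau=\sum_i(1-\lambda_i)/(1+\lambda_i)$. Lags below $\tau$ are recovered, lags above $\tau$ are completely lost in the worst case, and the transition has width $O(1+\tau^{1/3})$. Thus any nonnegative spectra with $\tau\to\infty$ are universal. Moreover, one fixed sequence of eigenvalues attains the optimal rate for all exponentially fading classes at once. We also locate the transition for signed and complex spectra under any spectral cap.

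## 1 Introduction

Many sequence models separate a linear memory from a nonlinear, memoryless readout. This design goes back to the approximation theory of fading-memory systems (Boyd and Chua, 1985). It is also used in linear reservoir computing (Grigoryeva and Ortega, 2018) and in diagonal state space models, or SSMs (Gu et al., 2022; Orvieto et al., 2024). Its simplest version is

$$h_t^{(\lambda)}=\lambda h_{t-1}^{(\lambda)}+x_t\quad(\lambda\in\Lambda),\qquad y_t=P\big((h_t^{(\lambda)})_{\lambda\in\Lambda}\big),\tag{1}$$

where $\Lambda\subset[0,1)$ is finite and $P$ is a polynomial.

Maruyama (2026, Theorem 1) proved that (1) is universal under any spectral cap $\rho\in(0,1)$. Given a target and a tolerance, that construction chooses a window length $L$ and then a grid $\Lambda=\{0,\delta,\dots,L\delta\}\subset[0,\rho]$. The spacing $\delta$ is taken small enough for a Vandermonde inverse to recover the window. This proves that a good spectrum exists. It leaves open which spectra are good and what error a given one achieves.

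We answer both questions. The central quantity is the smallest group delay of the all-pass filter with poles $\Lambda$,

$$\tau=\tau(\Lambda):=\sum_{\lambda\in\Lambda}\frac{1-\lambda}{1+\lambda}.\tag{2}$$

It arises because two histories produce the same state exactly when their difference is an output of this filter. The earliest lag at which such a difference can be large limits every readout.

Our contributions are the following.

- We determine the worst-case approximation error of every model (1), on every fading-memory class, up to absolute constants. The upper bound holds on all compact input sets and the lower bound on convex ones. No spectral cap, spacing condition or asymptotic regime is assumed.
- We prove that recovery has a cutoff at lag $\tau$, and we find its width. To recover lags $0,\dots,L$ to a fixed small error, $\tau>L$ is necessary and $\tau\ge L+O(1+L^{1/3})$ is sufficient.
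- We characterize the fixed eigenvalue sequences that match the best continuous encoders of the same dimension on exponentially fading classes.
- We extend the cutoff to signed and complex spectra, with explicit dependence on the spectral radius.

Section 2 sets up the problem and Section 3 states the theorems. Section 4 presents the recovery estimates. Section 5 derives consequences and compares them with earlier work, and Section 6 concludes. Appendix A contains the proofs.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. Any dependence on a parameter is indicated.

**Fading-memory classes.** Let $\mathcal X\subset\mathbb R^p$ be compact, with Euclidean diameter $\Delta>0$. A history is an element $u=(u_0,u_1,\dots)$ of $\mathcal X_-=\mathcal X^{\mathbb N_0}$, which carries the product topology. A fading-memory operator has the form $F(x)_t=f(x_t,x_{t-1},\dots)$ with $f$ continuous on $\mathcal X_-$. Uniform approximation of $F$ over all inputs and times is the same as uniform approximation of $f$. We take $f$ real-valued, since vector outputs can be treated coordinatewise.

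A *profile* is a sequence $\omega=(\omega_j)_{j\ge0}$ of continuous, concave, nondecreasing functions on $[0,\infty)$, with $\omega_j(0)=0$ and $\omega_j(\Delta)\to0$. Let $\mathcal F_\omega$ be the set of $f$ satisfying

$$|f(u)-f(u')|\le\sup_{j\ge0}\omega_j(\|u_j-u_j'\|)\qquad(u,u'\in\mathcal X_-).$$

These functions are continuous. Conversely, every continuous $f$ lies in some $\mathcal F_\omega$. Indeed, take $\omega_j(t)=\Omega(2^{-j}t)$, where $\Omega$ is a concave modulus of continuity of $f$ for the metric $\sup_j2^{-j}\|u_j-u_j'\|$.

**Trace banks.** A *bank* is a finite nonempty multiset $\Lambda$ in the open unit disc that is closed under conjugation. Its elements are called nodes. For a history $u$, write $U(z)=\sum_{k\ge0}u_kz^k$. The state $H_\Lambda(u)$ lists the real and imaginary parts of $U^{(l)}(\lambda)$, for each node $\lambda$ and each $l\ge0$ less than its multiplicity.

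For distinct nonnegative nodes this is the state of (1). Repeated nodes represent Jordan blocks, so a diagonal model corresponds to the set of its distinct eigenvalues. Define

$$\operatorname{err}(f,\Lambda):=\inf_{P\text{ polynomial}}\ \sup_{u\in\mathcal X_-}|f(u)-P(H_\Lambda(u))|,\qquad \mathcal E(\omega,\Lambda):=\sup_{f\in\mathcal F_\omega}\operatorname{err}(f,\Lambda).$$

**Reduction to delays.** The *delay error* at lag $j$ is

$$e_j(\Lambda):=\max\Big\{|w_j|:\ w\in[-1,1]^{\mathbb N_0},\ \textstyle\sum_kw_kz^k\text{ vanishes on }\Lambda\Big\},\tag{3}$$

where zeros are counted with multiplicity. The maximum exists by compactness. We use four immediate properties.

- The sequence $e_j$ is nondecreasing, because a series in (3) can be multiplied by $z$.
- Adding nodes cannot increase $e_j$.
- We have $e_j(-\Lambda)=e_j(\Lambda)$.
- Adding a node at zero replaces $(e_0,e_1,\dots)$ by $(0,e_0,e_1,\dots)$.

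The next lemma is an instance of the standard optimal recovery principle (Micchelli and Rivlin, 1977).

**Lemma 1 (Reduction to delay errors).** *For every bank and every continuous $f$,*

$$\operatorname{err}(f,\Lambda)=\tfrac12\max\{|f(u)-f(u')|:H_\Lambda(u)=H_\Lambda(u')\},$$

*and allowing arbitrary readouts does not lower this value. Moreover,*

$$\mathcal E(\omega,\Lambda)\le\tfrac12\sup_j\omega_j(\Delta e_j).$$

*If $\mathcal X$ is convex, then equality holds, and $f(u)=\langle a,u_j\rangle$ has error $\Delta e_j/2$ when $a$ is a unit vector along a diameter of $\mathcal X$.*

Thus $e_j=1$ means that, in the worst case, no readout recovers lag $j$ better than a constant does.

## 3 Universality results

**The error of a nonnegative bank.** For a bank $\Lambda\subset[0,1)$, define

$$b(z)=\prod_{\lambda\in\Lambda}\frac{z+\lambda}{1+\lambda z},\qquad m(z)=\frac{zb'(z)}{b(z)},\qquad \kappa=\sum_{\lambda\in\Lambda}\frac{2\lambda(1-\lambda)}{(1+\lambda)^3}.$$

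For $0\le r\le1$, put

$$s=s(r)=\frac{1-r}{1+r},\qquad v(r)=rm'(r),\qquad A(r)=\sqrt{\frac{1+\kappa s}{1+v(r)}}.$$

Let $\nu$ be the multiplicity of the node zero. Termwise comparison gives $\kappa\le(\tau-\nu)/2$. If some node is positive, then $m$ increases strictly from $\nu$ to $\tau$ on $[0,1]$. For integers $\nu\le j\le\tau$, let $r_j$ then be the solution of $m(r_j)=j$. Set

$$E_j(\Lambda):=\begin{cases}0,&j<\nu,\\ r_j^{-j}\,b(r_j)\,A(r_j),&\nu\le j<\tau,\\ 1,&j\ge\tau.\end{cases}\tag{4}$$

When $r_j=0$, the middle expression is read as a limit.

**Theorem 1 (Sharp approximation by every nonnegative bank).** *There are absolute constants $c,C>0$ such that, for every compact $\mathcal X\subset\mathbb R^p$, every profile $\omega$ and every bank $\Lambda\subset[0,1)$,*

$$\mathcal E(\omega,\Lambda)\le C\sup_{j\ge0}\omega_j\big(\Delta E_j(\Lambda)\big).$$

*If $\mathcal X$ is convex, then also*

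$$\mathcal E(\omega,\Lambda)\ge c\sup_{j\ge0}\omega_j\big(\Delta E_j(\Lambda)\big),$$

*and this lower bound holds for arbitrary readouts.*

The theorem rests on solving the extremal problem (3) up to constants.

**Theorem 2 (Two-sided delay recovery).** *For every bank $\Lambda\subset[0,1)$ and every $j\ge0$,*

$$cE_j(\Lambda)\le e_j(\Lambda)\le CE_j(\Lambda).$$

For example, $e_0\asymp\sqrt{1+\kappa}\prod_\lambda\lambda$. Near lag $\tau$, the error behaves as follows.

**Theorem 3 (Cutoff at the group delay).** *Let $\Lambda\subset[0,1)$ contain a positive node, let $j\ge0$, and write $d=\tau-j$.*

1. *If $d\ge0$, then $e_j\le C\exp\big(-d^{3/2}/(3\sqrt{\kappa+d})\big)$.*
2. *If $0\le d\le\kappa/4$, then $e_j\ge c\exp\big(-3d^{3/2}/\sqrt\kappa\big)$.*
3. *If $j\ge\tau+C(1+\kappa)^{1/3}$, then $e_j=1$.*

For large $\kappa$, the transition therefore has width of order exactly $\kappa^{1/3}$. We obtain a universality theorem in which the spectrum is subject to a single inequality.

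**Corollary 1 (Universality for any bank with large delay).** *Let $L\ge0$ be an integer, $0<\eta<1$ and $\ell=\log(2/\eta)$. If a bank $\Lambda\subset[0,1)$ satisfies*

$$\tau(\Lambda)\ge L+C\big(L^{1/3}\ell^{2/3}+\ell\big),\tag{5}$$

*then every $f\in\mathcal F_\omega$ satisfies*

$$\operatorname{err}(f,\Lambda)\le\tfrac12\max\Big\{\max_{j\le L}\omega_j(\Delta\eta),\ \sup_{j>L}\omega_j(\Delta)\Big\}.$$

*If $\mathcal X$ is convex and $\tau(\Lambda)\le L$, then the functional $\langle a,u_L\rangle$ of Lemma 1 has error at least $c\Delta$.*

*Consequently, if nonnegative banks $\Lambda_n$ satisfy $\tau(\Lambda_n)\to\infty$, then $\operatorname{err}(f,\Lambda_n)\to0$ for every continuous $f$. For convex $\mathcal X$ this condition is also necessary.*

**Signed and complex spectra.** For a general bank with $n$ nodes, let

$$\tau=\min_\theta\sum_{\lambda\in\Lambda}\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2},\qquad T=\frac1{1-\max_\lambda|\lambda|},\qquad\sigma=(\tau T^2)^{1/3}.\tag{6}$$

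For nonnegative banks, the minimum occurs at $\theta=\pi$ and agrees with (2).

**Theorem 4 (Cutoff for general stable banks).** *Every bank satisfies*

$$e_j\le12\,nT\exp\Big(-\tfrac14\Big(\frac{\tau-j}{\sigma}\Big)^{3/2}\Big)\quad(0\le j\le\tau),\qquad e_j=1\quad(j\ge\tau+C\sigma).$$

Under a spectral cap $\rho<1$, we have $\tau\asymp_\rho n$. The transition then occurs at lag $\tau+O_\rho(n^{1/3}\log^{2/3}n)$.

## 4 Saddle-point recovery

This section gives the estimates behind Theorem 2. Until Lemma 6, all nodes lie in $(0,1)$. Since $e_j(\Lambda)=e_j(-\Lambda)$, we may work with power series divisible by $b$.

Put $a_\lambda=(1+\lambda^2)/(2\lambda)>1$ and $c_\lambda=(1-\lambda^2)/(2\lambda)>0$, and define

$$Y(z)=\frac{z+z^{-1}}2,\qquad M(y)=\sum_\lambda\frac{c_\lambda}{a_\lambda+y},\qquad G(y)=-M'(y)=\sum_\lambda\frac{c_\lambda}{(a_\lambda+y)^2}.$$

Direct differentiation gives $m(z)=M(Y(z))$, $M(1)=\tau$ and $G(1)=\kappa$. For $0<r\le1$, write $y=Y(r)=(1+s^2)/(1-s^2)$. Then

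$$v(r)=\sqrt{y^2-1}\,G(y)=\frac{2s}{1-s^2}\,G(y),\tag{7}$$

and

$$\log\big(r^{-j}b(r)\big)=-\int_r^1\big(m(t)-j\big)\frac{dt}t.\tag{8}$$

Hence $\beta_j:=r_j^{-j}b(r_j)$ is the infimum of $r^{-j}b(r)$ over $0<r\le1$.

**Lemma 2 (Modulus and phase).** *Let $0<r\le1$.*

*(a) We have $\kappa/y^2\le G(y)\le\kappa$ and $\tau-m(r)\ge\kappa s^2$. If $s\le1/2$, then also*

$$\kappa s/2\le v(r)\le3\kappa s,\qquad\tau-m(r)\le3\kappa s^2,\qquad2s\le\log(1/r)\le3s,$$

*and in particular $A(r)\asymp1$.*

*(b) For all $\theta$, $|b(re^{i\theta})|\le b(r)e^{-v(r)(1-\cos\theta)}$. For $|\theta|\le1$, $|b(re^{i\theta})|\ge b(r)e^{-v(r)\theta^2}$.*

*(c) Write $b(e^{i\theta})=e^{i\phi(\theta)}$. Then $0\le\phi'(\theta)-\tau\le2\kappa\tan^2(\theta/2)$ for all $\theta$, and $\phi''(\theta)\ge\kappa\sin\theta$ on $[0,\pi]$.*

A series with bounded coefficients can be unbounded in the disc. The main step in the upper bound is to divide such a series by $b$ without losing a factor that depends on the number of nodes or on their distance from one.

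**Lemma 3 (Recovery bound).** *Let $0<r<1$ and $(1+\kappa)s^3\ge\alpha>0$. Then*

$$e_k\le C_\alpha\,r^{-k}b(r)A(r)\qquad\text{for every }k\ge0.$$

For the lower bound we construct histories with equal states. Write $b(z)=\sum_kb_kz^k$.

**Lemma 4 (A positive coefficient).** *For an integer $1\le j\le\tau$ and $r=r_j$,*

$$b_j\gtrsim\frac{\beta_j}{1+v(r)^{1/2}+G(y)^{1/3}}.$$

**Lemma 5 (Flattening the coefficients).** *We have $\sup_k|b_k|\lesssim(1+\kappa)^{-1/3}$. For $0\le r<1$, the Taylor coefficients $w_k$ of*

$$b(z)\,\frac{1-z^2}{1-r^2z^2}$$

*satisfy $\sup_k|w_k|\lesssim(1+\kappa s)^{-1/2}$.*

The idea of flattening with $1-z^2$ is due to Szehr and Zarouf (2017b), who applied it to powers of one Blaschke factor. The denominator adapts it to the lag being studied.

Complete loss of a lag comes from a wave packet at the frequency of least delay.

**Lemma 6 (Erasure).** *Let $\Lambda$ be any bank, let $B(z)=\prod_\lambda(z-\lambda)/(1-\bar\lambda z)$, and write $B(e^{i\theta})=e^{i\varphi(\theta)}$. Suppose that, for some $\theta_0$ and $K\ge0$,*

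$$|\varphi'(\theta)-\tau|\le K\tan^2\big((\theta-\theta_0)/2\big)\qquad\text{for all }\theta.$$

*Then $e_j=1$ for all $j\ge\tau+C(1+K)^{1/3}$.*

## 5 Consequences for spectra and readouts

**The equally spaced grid.** Every grid $\{0,\delta,\dots,N\delta\}$ with $N\delta\le\rho$ has $\tau\ge(N+1)(1-\rho)/(1+\rho)$. By Corollary 1, the conclusion of Maruyama's Theorem 1 therefore holds for all sufficiently large $N$ and *every* admissible spacing. It equally holds for any $N+1$ distinct nodes in $[0,\rho]$.

For the widest grid, $\delta=\rho/N$, a Riemann sum gives

$$\tau=N\Big(\frac{2\log(1+\rho)}\rho-1\Big)+O(1).$$

At $\rho=1/2$, each trace contributes about $0.62$ recoverable lags. In contrast, the nodes $1-2^{-i}$, $1\le i\le n$, have $\tau<1$. They cannot recover even the previous input below a fixed error, however large $n$ is.

**One spectrum for all exponential classes.** For exponentially fading memory, the error reduces to a single product.

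**Corollary 2 (Exponential classes).** *Let $\mathcal X$ be convex, $0<\gamma<1$ and $\omega_j(t)=\gamma^jt$. Every bank $\Lambda\subset[0,1)$ satisfies*

$$\mathcal E(\omega,\Lambda)\asymp_\gamma\Delta\prod_{\lambda\in\Lambda}\frac{\gamma+\lambda}{1+\gamma\lambda}.\tag{9}$$

*For $\mathcal X=[-1,1]$, every continuous encoder $\mathcal X_-\to\mathbb R^n$, with arbitrary readouts, has worst-case error at least $\gamma^n$ on $\mathcal F_\omega$. The banks formed by the first $n$ terms of a sequence $(\lambda_i)$ in $[0,1)$ attain error $O(\gamma^n)$ if and only if $\sum_i\lambda_i<\infty$.*

Thus the sequence $\lambda_i=\rho2^{-i}$ is universal and attains the optimal rate for every $\gamma$. Higher accuracy requires more traces, but the existing eigenvalues never have to move.

**Readouts and scope.** The reachable states form a compact set. Polynomials may therefore be replaced throughout by any class of neural networks that is dense on compact sets.

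Our results concern exact states, and we do not bound the size or sensitivity of the readout. Real spectra can require exponentially large weights (Ran-Milo et al., 2024; Maruyama, 2026). The lower bounds also need some hypothesis on $\mathcal X$, since for $\mathcal X=\{0,1\}$ the single node $1/3$ determines the whole history.

**Spectral geometry.** Some dependence on $T$ is unavoidable in Theorem 4. Take the $n$ roots of $z^n=1/4$, for which $\tau=3n/5$. The constraints in (3) become $\sum_{l\ge0}4^{-l}w_{k+ln}=0$ for $0\le k<n$. Hence $e_j=1/3$ for all $j<n$, and there is no cutoff at $\tau$. Here $T\asymp n$.

**Earlier work.** Grigoryeva and Ortega (2018) proved universality of diagonal reservoirs with polynomial readouts. Orvieto et al. (2024) gave width guarantees for sequences of finite length. The closest result is that of Maruyama (2026). Besides universality of the shrinking grid, that paper shows that exact delay recovery is impossible, and it computes $e_L$ for the grid when $\delta<1/[L(L+1)]$. Theorem 2 determines $e_j$ up to constants for every lag and every nonnegative bank.

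François et al. (2025) studied delays under mean-square loss with optimized complex eigenvalues. Song (2026) obtained matching state bounds for linear forecasting of power-law targets. Liu et al. (2026) studied the Hardy-space geometry of a given bank. These works do not determine the uniform error of a prescribed bank on nonlinear targets. For nested banks, the qualitative criterion at the end of Corollary 1 can also be deduced from classical results on radial zero sets (Shapiro and Shields, 1962). Akçay and Ninness (1998) give related completeness results for bases with fixed poles.

For the $n$th power of one Blaschke factor, the Taylor coefficients are known to have an Airy transition at index $n(1-\lambda)/(1+\lambda)$ (Szehr and Zarouf, 2017a; Borichev et al., 2021). Lemmas 4 and 5 use the saddle-point and oscillatory-integral methods of that literature. Problem (3) requires more than the coefficients of one product, because it ranges over all its multiples with bounded coefficients. To our knowledge, a uniform two-sided solution of (3) has not appeared before.

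## 6 Conclusion

The worst-case approximation error of a nonnegative diagonal SSM on convex input sets can be read from its eigenvalues up to absolute constants. Its memory length is its smallest group delay, and it becomes universal exactly when that delay grows without bound. The same quantity locates the cutoff for signed and complex spectra under a spectral cap. For those spectra we have not determined the error at each lag up to constants, and that problem remains open.

## A Proofs

Norms of functions on the unit circle use normalized arc length. Two of the proofs use the localizing function

$$q(z)=\frac{(1-r)(1+z)}{2(1-rz)},\qquad0\le r<1.$$

At $z=e^{i\theta}$, with $t=\tan(\theta/2)$ and $s=s(r)$, we have $|q|^2=(1+t^2/s^2)^{-1}$. Direct computation gives

$$|q|\le1,\qquad t^2|q|^2\le s^2,\qquad|q'|\le\frac1{2s},\qquad\|q\|_2^2=\frac{1-r}2\le s,\qquad\|q^4\|_2^2\gtrsim s.\tag{10}$$

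The last estimate holds because $|q|^2\ge1/2$ for $|\theta|\le s$.

**Proof of Lemma 1.** Write $H=H_\Lambda$, and let $2D$ be the maximum in the statement. A readout takes one value on histories with equal states, so its error is at least $D$.

Fix $\varepsilon>0$. By compactness, $|f(u)-f(u')|\le2D+\varepsilon$ whenever $\|H(u)-H(u')\|$ is small enough. Since $f$ is bounded, there is a $K$ such that

$$|f(u)-f(u')|\le2D+\varepsilon+K\|H(u)-H(u')\|\qquad\text{for all }u,u'.$$

The Lipschitz function $\Phi(h)=D+\min_{u'}\{f(u')+K\|h-H(u')\|\}$ therefore satisfies

$$f(u)-D-\varepsilon\le\Phi(H(u))\le f(u)+D.$$

Approximating $\Phi$ by polynomials on the compact set $H(\mathcal X_-)$ proves the first assertion.

If $H(u)=H(u')$, then for every unit vector $a$ the sequence $\langle a,u_k-u_k'\rangle/\Delta$ is admissible in (3). Hence $\|u_j-u_j'\|\le\Delta e_j$, which gives the upper bounds.

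Now let $\mathcal X$ be convex. Take a diameter with midpoint $x_*$ and direction $a$, and let $w$ attain (3). The histories

$$u_k=x_*+\tfrac\Delta2w_ka,\qquad u_k'=x_*-\tfrac\Delta2w_ka$$

have equal states, and $|\langle a,u_j-u_j'\rangle|=\Delta e_j$. This proves the claim about the linear functional. The function $\tilde u\mapsto\omega_j(\|\tilde u_j-u_j'\|)$ lies in $\mathcal F_\omega$, because $\omega_j$ is nondecreasing and subadditive. Its values at $u$ and $u'$ differ by $\omega_j(\Delta e_j)$, which proves equality. □

**Proof of Lemma 2.** (a) The bounds on $G$ follow from $a_\lambda+1\le a_\lambda+y\le y(a_\lambda+1)$. Integrating them from $1$ to $y$ gives

$$\frac{2\kappa s^2}{1+s^2}\le\tau-m(r)\le\frac{2\kappa s^2}{1-s^2}.$$

If $s\le1/2$, then $y\le5/3$. The remaining estimates follow from (7) and $\log(1/r)=2\operatorname{artanh}s$.

(b) By symmetry and continuity, assume $0<\theta<\pi$. We have

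$$Y:=Y(re^{i\theta})=y\cos\theta-i\sqrt{y^2-1}\,\sin\theta,\qquad|Y|\le y,\tag{11}$$

and therefore

$$-\partial_\theta\log|b(re^{i\theta})|=\operatorname{Im}m(re^{i\theta})=\sqrt{y^2-1}\,\sin\theta\sum_\lambda\frac{c_\lambda}{|a_\lambda+Y|^2}.\tag{12}$$

Since $|a_\lambda+Y|\le a_\lambda+y$, this is at least $v(r)\sin\theta$. For $\theta\le1$, we have $|a_\lambda+Y|\ge(a_\lambda+y)\cos\theta$, so it is at most $v(r)\sin\theta/\cos^2\theta$. Integrate both bounds, and use $\sec\theta-1\le\theta^2$ for $\theta\le1$.

(c) Here $\phi'(\theta)=M(\cos\theta)$, so $\phi''=G(\cos\theta)\sin\theta\ge\kappa\sin\theta$ on $[0,\pi]$. Also

$$\phi'(\theta)-\tau=\sum_\lambda\frac{2c_\lambda\sin^2(\theta/2)}{(a_\lambda+1)(a_\lambda+\cos\theta)}.$$

The inequality $a_\lambda+\cos\theta\ge(a_\lambda+1)\cos^2(\theta/2)$ completes the proof. □

**Proof of Lemma 3.** Constants in this proof may depend on $\alpha$. Write $v=v(r)$. The hypothesis implies

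$$s^{-2}\lesssim1+\kappa s,\qquad s^{-2}\lesssim1+v.\tag{13}$$

The first inequality is immediate. The second is trivial for $s\ge1/2$, and otherwise follows from the first and Lemma 2(a).

Let $U=\sum_kw_kz^k$ vanish on $-\Lambda$, with $|w_k|\le1$. Then $V=U/b$ is holomorphic in the open disc.

*Bounding the quotient.* Fix $z$ with $|z|=r$, and choose $R<1$ larger than $r$ and all nodes. The function

$$\psi(\zeta)=\frac{\zeta\,q(\zeta)^3}{b(\zeta)(\zeta-z)}=\sum_{k\in\mathbb Z}\psi_k\zeta^k$$

is holomorphic near the annulus $R\le|\zeta|\le1$. Cauchy's formula gives

$$V(z)q(z)^3=\frac1{2\pi i}\oint_{|\zeta|=R}U(\zeta)\psi(\zeta)\frac{d\zeta}\zeta=\sum_{k\ge0}w_k\psi_{-k}.\tag{14}$$

Put $W=s^{-1}+\kappa s^2\ge1$. Differentiation yields

$$\zeta\psi'+\tau\psi=\frac{\zeta}{b(\zeta)(\zeta-z)}\Big[3\zeta q'q^2+q^3\Big(1-(m(\zeta)-\tau)-\frac\zeta{\zeta-z}\Big)\Big].$$

On the unit circle, $|\zeta-z|\ge s$ and $m(e^{i\theta})=\phi'(\theta)$. By (10) and Lemma 2(c),

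$$|\psi|\le|q|/s,\qquad|\zeta\psi'+\tau\psi|\le4W|q|/s.$$

We now apply Cauchy–Schwarz and Parseval, as in the usual proof of Carlson's inequality:

$$\sum_k|\psi_k|\le\Big(\sum_k\frac1{1+(k+\tau)^2/W^2}\Big)^{1/2}\Big(\|\psi\|_2^2+W^{-2}\|\zeta\psi'+\tau\psi\|_2^2\Big)^{1/2}\lesssim\sqrt{W/s}.$$

By (13), $W/s=s^{-2}+\kappa s\lesssim1+\kappa s$.

Write $z=re^{i\theta}$ with $|\theta|\le\pi$. Then $|1-rz|\le4s+|\theta|$. Also $|1+z|\ge1$ for $|\theta|\le\pi/2$, and $|1+z|\ge s$ always. Hence $|q(z)|^{-1}\le8(1+|\theta|/s)^2$. Combining this with (14) and (13) gives

$$|V(re^{i\theta})|\lesssim\sqrt{1+\kappa s}\,\big(1+|\theta|\sqrt{1+v}\big)^6.$$

*Extracting a coefficient.* Cauchy's formula for $U=bV$ and Lemma 2(b) give

$$|w_k|\lesssim r^{-k}b(r)\sqrt{1+\kappa s}\int_{-\pi}^\pi\big(1+|\theta|\sqrt{1+v}\big)^6e^{-v(1-\cos\theta)}\,d\theta.$$

On this interval, $e^{-v(1-\cos\theta)}\le e^2e^{-2(1+v)\theta^2/\pi^2}$. The integral is therefore $O((1+v)^{-1/2})$, as required. □

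**Proof of Lemma 4.** *A positive integral.* For $0<R\le1$ and $0<\theta<\pi$, a continuous argument of $b(Re^{i\theta})$ is

$$\Theta(R,\theta)=\int_0^\theta\operatorname{Re}m(Re^{it})\,dt.$$

The Cauchy–Riemann equations and (12) give $R\,\partial_R\Theta=\operatorname{Im}m>0$ for $R<1$. Since $m(0)=0$, there is an $R_0>0$ with $\Theta(R_0,\theta)<j\theta$ for all $\theta$. On the other hand,

$$\Theta(1,\theta)=\int_0^\theta M(\cos t)\,dt>\tau\theta\ge j\theta.$$

Thus $\Theta(R,\theta)=j\theta$ has a unique solution $R(\theta)\in(R_0,1)$, which is smooth by the implicit function theorem. Along the curve $z=R(\theta)e^{i\theta}$, the function $b(z)z^{-j}$ is positive.

Because $b$ has real coefficients,

$$b_j=\frac1\pi\operatorname{Im}\int_\Gamma b(z)z^{-j}\frac{dz}z$$

for any path $\Gamma$ from the positive to the negative real axis in the closed upper half-disc with the origin removed. Indeed, this holds for a semicircle, and real segments contribute nothing to the imaginary part.

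Let $\Gamma$ follow the curve for $\varepsilon\le\theta\le\pi-\varepsilon$, and join its ends to the real axis by circular arcs about the origin. The arcs contribute $O(\varepsilon R_0^{-j})$. Letting $\varepsilon\to0$ gives

$$b_j=\frac1\pi\int_0^\pi\big|b(R(\theta)e^{i\theta})\big|\,R(\theta)^{-j}\,d\theta.\tag{15}$$

*Locating the curve.* Fix $0<\theta\le1$, and put $R=R(\theta)$, $\tilde y=Y(R)$ and $\chi=\cos\theta\ge1/2$. For $0\le t\le\theta$, equation (11) shows that $Y=Y(Re^{it})$ satisfies $\operatorname{Re}Y\ge\chi\tilde y$ and $|Y|\le\tilde y$. Hence, for $a>0$,

$$\Big(\operatorname{Re}\frac1{a+Y}\Big)^{-1}=a+\operatorname{Re}Y+\frac{(\operatorname{Im}Y)^2}{a+\operatorname{Re}Y}\in\big[a+\chi\tilde y,\ a+\tilde y/\chi\big].$$

It follows that $M(\tilde y/\chi)\le\operatorname{Re}m(Re^{it})\le M(\chi\tilde y)$. The average of the middle term over $[0,\theta]$ is $j=M(y)$. Since $M$ is strictly decreasing, $\chi y\le\tilde y\le y/\chi$.

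Consequently $G(\tilde y)\le4G(y)$ and $\tilde y^2-1\le4(y^2-1+\theta^2)$. By (7),

$$v(R)\le8\big(v(r)+\theta G(y)\big).$$

By Lemma 2(b) and $R^{-j}b(R)\ge\beta_j$, the integrand in (15) is at least

$$\beta_j\exp\big(-8v(r)\theta^2-8G(y)\theta^3\big).$$

Integrating over $0<\theta\le(1+v(r)^{1/2}+G(y)^{1/3})^{-1}$ proves the lemma. □

**Proof of Lemma 5.** Van der Corput's lemma states that if a smooth real function $\Psi$ has $\Psi''\ge\mu>0$ on an interval, then the integral of $e^{i\Psi}$ over that interval has modulus at most $C\mu^{-1/2}$ (Stein, 1993, Chapter VIII). By Lemma 2(c), for every $k$,

$$I_k(\theta):=\int_{\pi/2}^\theta e^{i(\phi(t)-kt)}dt\quad\text{satisfies}\quad|I_k(\theta)|\lesssim(\kappa\sin\theta)^{-1/2}\qquad(0<\theta<\pi).$$

We have $b_k=\pi^{-1}\operatorname{Re}\int_0^\pi I_k'(\theta)\,d\theta$. Removing intervals of length $\varepsilon\le1$ at both ends gives $|b_k|\lesssim\varepsilon+(\kappa\varepsilon)^{-1/2}$. For $\kappa\ge1$, take $\varepsilon=\kappa^{-1/3}$. For $\kappa<1$, use $|b_k|\le1$.

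Next let $g(\theta)=(1-e^{2i\theta})/(1-r^2e^{2i\theta})$. We have

$$|1-r^2e^{2i\theta}|^2=(1-r^2)^2\cos^2\theta+(1+r^2)^2\sin^2\theta,\qquad s\le1-r^2\le4s.$$

Therefore $|g|\le2$ and

$$|g'(\theta)|=\frac{2(1-r^2)}{|1-r^2e^{2i\theta}|^2}\lesssim\frac s{s^2+\sin^2\theta}.$$

Now $w_k=\pi^{-1}\operatorname{Re}\int_0^\pi gI_k'\,d\theta$ and $g(0)=g(\pi)=0$. Integration by parts gives

$$|w_k|\lesssim\int_0^\pi\frac{s\,d\theta}{(s^2+\sin^2\theta)\sqrt{\kappa\sin\theta}}\lesssim(\kappa s)^{-1/2}.$$

Together with $|w_k|\le2$, this proves the claim. □

**Proof of Lemma 6.** Choose $r$ so that $s=(1+K)^{-1/3}$, and put

$$U(z)=B(z)\,q(e^{-i\theta_0}z)^4=\sum_kw_kz^k.$$

By (10), on the unit circle $|zU'-\tau U|\le(Ks^2+2/s)\,|q(e^{-i\theta_0}z)|^2$. Taking Fourier coefficients gives

$$|k-\tau|\,|w_k|\le Ks^3+2\le3.$$

Let $D=\max_k|w_k|\le1$ be attained at $k_*$. By (10) and Parseval,

$$s\lesssim\sum_k|w_k|^2\le D^2+\int_{\mathbb R}\min\{D^2,9/t^2\}\,dt=D^2+12D\le13D.$$

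Hence $k_*\le\tau+3/D\le\tau+C/s$.

Since $\Lambda$ is closed under conjugation, the real sequence $\operatorname{Re}(w_k/w_{k_*})$ is admissible in (3). So $e_{k_*}=1$, and monotonicity finishes the proof. □

**Proof of Theorem 2.** If all nodes are zero, then $e_j=E_j$. Otherwise, deleting the zero nodes shifts both sequences by $\nu$, so we may assume $\Lambda\subset(0,1)$. For $j\le\tau$, write $r=r_j$, $s=s(r)$ and $v=v(r)$. The formula $E_j=\beta_jA(r)$ also holds when $j=\tau$.

*Case 1: $j=0$.* Here $E_0=b(0)\sqrt{1+\kappa}$. The upper bound follows from Lemma 3 by letting the radius tend to zero. For the lower bound, normalize the sequence of Lemma 5 with $r=0$, whose first entry is $b(0)$.

*Case 2: $1\le j\le\tau$ and $(1+\kappa)s^3\ge1/8$.* Lemma 3 gives

$$e_k\lesssim r^{j-k}E_j\qquad(k\ge0),\tag{16}$$

which contains the upper bound. By (7) and (13), $G(y)\le v/s\lesssim(1+v)^{3/2}$. Lemma 4 therefore gives $b_j\gtrsim\beta_j/\sqrt{1+v}$.

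Let $w$ be the sequence of Lemma 5 for this $r$, and let $D=\sup_k|w_k|$. Then $b_j/D\gtrsim E_j$, and $|w_k|\le De_k$ by (3). The expansion

$$\frac{1-r^2z^2}{1-z^2}=1+(1-r^2)\sum_{l\ge1}z^{2l}$$

expresses $b_j$ in terms of $w$ and yields

$$E_j\lesssim e_j+(1-r^2)\sum_{1\le l\le j/2}e_{j-2l}.$$

For $0\le l\le j/2$, we have both $e_{j-2l}\le e_j$ and (16). Their geometric mean gives $e_{j-2l}\lesssim r^l\sqrt{e_jE_j}$. Since $(1-r^2)\sum_{l\ge1}r^l\le2$, we obtain $E_j\lesssim\sqrt{e_jE_j}$. Thus $e_j\gtrsim E_j$.

*Case 3: $1\le j\le\tau$ and $(1+\kappa)s^3<1/8$.* Now $s<1/2$ and $\kappa s^3<1$. By (8) and Lemma 2(a),

$$0\le\log(1/\beta_j)\le(\tau-j)\log(1/r)\le9\kappa s^3\le9.$$

Hence $\beta_j\asymp1$ and $E_j\asymp1$, so the upper bound is trivial. Moreover, $v\le3\kappa s\le3\kappa^{2/3}$ and $G(y)\le\kappa$. Lemma 4 gives $b_j\gtrsim(1+\kappa)^{-1/3}$, and Lemma 5 gives

$$e_j\ge\frac{b_j}{\sup_k|b_k|}\gtrsim1.$$

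*Case 4: $j>\tau$.* The function $(1-\lambda)/(1+\lambda)$ maps $(0,1)$ onto itself. We can therefore add finitely many positive nodes to obtain a bank $\Lambda'$ with $\tau(\Lambda')=j$. Case 3, with $s=0$, gives $1\ge e_j(\Lambda)\ge e_j(\Lambda')\gtrsim1$. □

**Proof of Theorem 1.** Concavity gives $\omega_j(Ct)\le C\omega_j(t)$ for $C\ge1$, and $\omega_j(ct)\ge c\,\omega_j(t)$ for $c\le1$. Now combine Lemma 1 with Theorem 2. □

**Proof of Theorem 3.** Lags below $\nu$ have $e_j=0$, and they do not occur in part 2 because $\tau-\nu\ge2\kappa$. We may thus delete the zero nodes.

For part 1, choose $r$ with $s=\frac13\sqrt{d/(\kappa+d)}$. We must show $e_j\lesssim e^{-ds}$, which is trivial if $ds\le1$. Assume $ds>1$. If $d\ge\kappa$, then $s\ge1/5$. If $d<\kappa$, then $\kappa s^3\ge ds/18$. In both cases Lemma 3 applies with $\alpha=1/125$.

By Lemma 2(a), $A(r)\asymp1$, and $m(t)-j\ge d-3\kappa s^2\ge d/2$ on $[r,1]$. Equation (8) and $\log(1/r)\ge2s$ give $r^{-j}b(r)\le e^{-ds}$.

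For part 2, take $r=r_j$. Lemma 2(a) gives $s\le\sqrt{d/\kappa}\le1/2$. Hence $A(r)\asymp1$ and

$$\log(1/\beta_j)\le d\log(1/r)\le3d^{3/2}/\sqrt\kappa.$$

Apply Theorem 2.

Part 3 is Lemma 6 for the bank $-\Lambda$. Its hypothesis holds with $\theta_0=0$ and $K=2\kappa$, by Lemma 2(c). □

**Proof of Corollary 1.** If all nodes are zero, then (5) gives $e_L=0$. Otherwise put $d=\tau-L$, and let $C_1\ge1$ be the constant in (5). Since $\kappa\le\tau/2$, we have $\kappa+d\le4\max\{L,d\}$. Thus (5) gives $d^{3/2}/\sqrt{\kappa+d}\ge C_1\ell/2$. As $\ell\ge\log2$, Theorem 3 gives $e_L\le\eta$ for a sufficiently large absolute $C_1$.

The error bound now follows from Lemma 1, using $e_j\le\eta$ for $j\le L$ and $e_j\le1$ otherwise. If instead $\tau\le L$, then $E_L=1$, and the lower bound follows from Theorem 2 and Lemma 1.

Every continuous $f$ belongs to some $\mathcal F_\omega$. Choosing $L$ large and then $\eta$ small proves that $\tau(\Lambda_n)\to\infty$ is sufficient. If it fails, then $\tau(\Lambda_n)\le L$ along a subsequence for some $L$, and the fixed functional $\langle a,u_L\rangle$ is not approximated along it. □

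**Proof of Theorem 4.** Put

$$B_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z},\qquad D_\lambda(\theta)=|e^{i\theta}-\lambda|^2\ge T^{-2},\qquad P_\lambda=\frac{1-|\lambda|^2}{D_\lambda}.$$

The phase of $B=\prod_\lambda B_\lambda$ satisfies $\varphi'=\sum_\lambda P_\lambda$. Each $P_\lambda$ has mean one and is at least $1/(2T)$, so $1/(2T)\le\tau\le n$.

*Recovery.* Let $U=BV$ be a series admissible in (3), and let $R=1-1/(8nT)$. On $|z|=R$,

$$1-|B_\lambda(z)|^2=\frac{(1-|\lambda|^2)(1-R^2)}{|1-\bar\lambda z|^2}\le4T(1-R)=\frac1{2n}.$$

There we have $|B|^2\ge1/2$ and $|U|\le8nT$. By the maximum principle, $|V|\le12nT$ on $|z|\le R$.

For $z=e^{-\xi+i\theta}$ with $0<\xi\le1$, the inequality $\operatorname{artanh}t\ge t$ gives

$$-\log|B_\lambda(z)|\ge\frac{1-|B_\lambda|^2}{1+|B_\lambda|^2}=\frac{(1-|\lambda|^2)\sinh\xi}{D_\lambda(\theta)+(1+|\lambda|^2)(\cosh\xi-1)}\ge\frac{\xi P_\lambda(\theta)}{1+2T^2\xi^2}.$$

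Summing over the nodes yields $|B(z)|\le\exp(-\xi\tau+2T^2\tau\xi^3)$.

Let $d=\tau-j$ and $\xi=\sqrt{d/\tau}/(2T)$. If $\xi\ge1/(4nT)$, then $e^{-\xi}\le R$, and Cauchy's estimate gives

$$|w_j|\le12nT\,e^{-\xi d/2}=12nT\exp\big(-\tfrac14(d/\sigma)^{3/2}\big).$$

If $\xi<1/(4nT)$, then $\xi d\le1/4$, and the right side exceeds one.

*Erasure.* Let $\theta_0$ attain the minimum in (6), and write $h=|\theta-\theta_0|\le\pi$. Since $\sqrt{D_\lambda}$ is $1$-Lipschitz and at least $1/T$,

$$\varphi'(\theta)\le(1+Th)^2\tau.$$

Also $|D_\lambda'|\le2\sqrt{D_\lambda}$ and $|D_\lambda''|\le2$, which give $|P_\lambda''|\le10T^2P_\lambda$.

For $h\le1/T$, Taylor's theorem at the minimum now gives $0\le\varphi'(\theta)-\tau\le20\tau T^2h^2$. For $h\ge1/T$, the same bound follows from the last display. Since $h\le2\tan(h/2)$, Lemma 6 applies with $K=80\tau T^2$. Finally, $\tau T^2\ge1/2$, so $(1+K)^{1/3}\lesssim\sigma$. □

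**Proof of Corollary 2.** By Lemma 1, (9) is equivalent to $\sup_j\gamma^je_j\asymp_\gamma b(\gamma)$. This is an equality when all nodes are zero, and each zero node multiplies both sides by $\gamma$. So assume $\Lambda\subset(0,1)$.

Equation (7) and Lemma 2(a) give $A(\gamma)\asymp_\gamma1$. The upper bound is then Lemma 3 with $r=\gamma$ and $\alpha=s(\gamma)^3$.

The contribution of one node to $m(\gamma)$ takes every value in $(0,1)$ as that node ranges over $(0,1)$. Add at most one node so that $m(\gamma)$ becomes an integer $j$. The enlarged bank $\Lambda'$ has $r_j=\gamma$, and the extra factor in its product is at least $\gamma$. Theorem 2 gives

$$\gamma^je_j(\Lambda)\ge\gamma^je_j(\Lambda')\gtrsim_\gamma b(\gamma).$$

Next let $H:[-1,1]^{\mathbb N_0}\to\mathbb R^n$ be continuous. Apply the Borsuk–Ulam theorem to the boundary of $[-1,1]^{n+1}$, with all later coordinates set to zero. It gives a history $u$ with $H(u)=H(-u)$ and $|u_j|=1$ for some $j\le n$. Every readout then has error at least $\gamma^n$ on the functional $\gamma^ju_j\in\mathcal F_\omega$.

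Finally, for the first $n$ terms of $(\lambda_i)$,

$$\gamma^{-n}b(\gamma)=\prod_{i\le n}\Big(1+\frac{\lambda_i(1-\gamma^2)}{\gamma(1+\gamma\lambda_i)}\Big).$$

This product is bounded in $n$ exactly when $\sum_i\lambda_i<\infty$. □
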